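\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sS}{\mathbb S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\sB}{\mathsf B}
\newcommand{\sT}{\mathsf T}
\newcommand{\sG}{\mathsf G}
\newcommand{\OZ}{\Omega_{\mathbb Z}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\Vrel}{V^{\mathrm{rel}}}
\newcommand{\ua}{\underline\alpha}
\newcommand{\FTFV}{\textup{\texttt{FTFV}}}
\newcommand{\Search}{\textup{\texttt{Search}}}
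\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\spn}{sp}

\title{Restless Bandits with Average Reward:\\ Optimality Gaps of Every Polynomial Order without Local Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time restless bandits with $N$ identical arms and the average-reward criterion. Known efficient policies have an $O(1/\sqrt N)$ optimality gap in general. Better rates have required both non-degeneracy and a stability condition, and stability fails on an open set of instances. We propose a simulation-based policy, \texttt{Follow-the-Fitted-Value}, that needs no stability condition. For almost every instance and every $k\ge 3/2$, it has optimality gap $O(N^{-k})$ after $\Ot(N^{2k-2})$ planning operations. The exponent of $N$ does not depend on the number of states. Its memory and its computation per time step are polylogarithmic in $N$, whatever the value of $k$. Under weaker conditions that admit degenerate instances, its gap is $\Ot(N^{-3/2})$. All gaps are measured against the true optimum, because the usual linear programming bound can be too loose to certify them.
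\end{abstract}

\section{Introduction}\label{sec:intro}

A restless bandit (RB) consists of $N$ Markov decision processes (MDPs), called arms, that compete for a shared budget \cite{Whi88}. In each time step a controller activates a prescribed fraction of the arms. Every arm then earns a reward and changes state, whether or not it was activated.

We study identical arms with $d$ states under the long-run average reward. The \emph{optimality gap} of a policy is the reward per arm that it loses relative to an optimal policy. Exact dynamic programming has to handle $\Theta(N^{d-1})$ vectors of state counts. The aim is therefore a small gap at a cost whose exponent in $N$ does not grow with $d$.

\paragraph{Prior work and the $1/\sqrt N$ barrier.}
Index and priority policies are asymptotically optimal under a global attractor property \cite{WW90,Ver16}. Their gap is exponentially small under the uniform version of that property (UGAP) and a non-degeneracy condition \cite{GGY23,GGY24}. Hong, Xie, Chen and Wang \cite{HXCW23} removed UGAP. Their policy \texttt{Follow-the-Virtual-Advice} (\texttt{FTVA}) has gap $O(1/\sqrt N)$ under a synchronization assumption (SA), and they asked whether a smaller gap is possible without UGAP or non-degeneracy.

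Later work obtained the same rate under an aperiodic unichain condition \cite{HXCW24a}. It also obtained an exponential rate when the instance is in addition non-degenerate and \emph{locally stable} \cite{HXCW24b,GN25}. The recent $O(1/N)$ bound for weakly-coupled MDPs \cite{HZXCW26} uses these two extra conditions as well. All these results compare the policy with a linear programming (LP) relaxation. On a large class of locally unstable instances, every policy is $\Omega(1/\sqrt N)$ below that relaxation \cite{HXCW24b}. Two questions remain:
\begin{enumerate}
\item Can an efficient policy beat $1/\sqrt N$ on unstable or degenerate instances?
\item If so, does some other power of $N$ become a barrier?
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Paper & Policy & Optimality gap & Conditions\\
\midrule
\cite{HXCW23} & \texttt{FTVA} & $O(1/\sqrt N)$ & Unichain \& SA\\
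\cite{HXCW24a} & Focus-set & $O(1/\sqrt N)$ & Aperiodic unichain\\
\cite{GGY23,GGY24} & Priority & $O(e^{-cN})$ & UGAP \& non-degenerate$^*$\\
\cite{HXCW24b} & Two-set & $O(e^{-cN})$ & Locally stable \& non-degenerate$^*$\\
\midrule
This paper & \FTFV & $\Ot(N^{-3/2})$ & Assumption~\ref{as:reg} (may be unstable or degenerate)\\
This paper & \FTFV & $O(N^{-k})$, any $k$ & Almost every instance (may be unstable)\\
\bottomrule
\end{tabular}
\caption{Results for discrete-time average-reward RBs. $^*$Together with unichain-type conditions.}
\label{tab}
\end{table}

\paragraph{Our contributions.}
We propose the policy \texttt{Follow-the-Fitted-Value} (\FTFV); see Table~\ref{tab}. It answers the first question positively: under a regularity assumption that allows both instability and degeneracy, its gap is $\Ot(N^{-3/2})$.

For almost every instance, the answer to the second question is negative. With $\Ot(n)$ planning operations, $n\ge N$, the gap of \FTFV{} is $\Ot(1/(N\sqrt n))$, up to a term smaller than every power of $N$. Near-linear planning time thus gives $N^{-3/2}$, and polynomial planning time gives any polynomial order. The policy stores a single polynomial of polylogarithmic degree. Its size and its cost per step do not depend on $n$.

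The results are asymptotic. The constants depend on the instance, and the powers of $\log N$ in the running time grow with $d$. Our assumptions also exclude a null set of instances, some of which are covered by \cite{HXCW23,HXCW24a}. On locally stable non-degenerate instances, the known exponential bounds are stronger than ours.

\paragraph{Intuitions.}
An optimal policy keeps the state counts within about $\sqrt N$ of the LP solution. One random transition blurs the counts on the same scale. The value of an action is therefore very smooth on the relevant region, although the value of a state is not. A low-degree polynomial represents it with an error smaller than every power of $N$, and we fit this polynomial by simulation.

The remaining obstacle is integrality. Rounding the best fractional action loses $\Ot(N^{-3/2})$ per arm. We prove that on a generic instance the best integer action is always close to the best fractional one, so a local enumeration finds it exactly.

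\paragraph{Other related work.}
The closest work is that of Yan, Wang and Ying \cite{YWY24}. They obtain an $\Ot(1/N)$ gap for degenerate RBs over a fixed finite horizon by solving a Gaussian approximation. We borrow their Gaussian model, but only as a tool in the analysis. Our rotated costs come from dissipativity theory and were used for RBs in \cite{GN25}. The linearized dynamics and their unstable subspace appear in \cite{HXCW24b}. Our recovery routine is a variant of the steering policies in \cite{HXCW24a,Yan24,GA24}. Fitted value iteration \cite{MS08} and post-decision value functions \cite{Pow11} are standard techniques.

\paragraph{Paper organization.}
Section~\ref{sec:setup} states the problem, Section~\ref{sec:policy} constructs the policy, and Section~\ref{sec:result} gives its guarantees. Section~\ref{sec:conc} concludes. The appendices contain the proofs.

\section{Problem Setup}\label{sec:setup}

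Each arm has a state space $\sS$ of size $d\ge2$, actions $\{0,1\}$, a transition kernel $P(s,a,s')$ and a reward $r(s,a)$. Exactly $\alpha N$ arms take action $1$ in every step, where $\alpha\in(0,1)$ and $\alpha N$ is an integer. The model is known.

We describe the system by counts. A state is a vector $x\in\mathbb Z_+^{\sS}$ with sum $N$. For $y\in\R^{\sS\times\{0,1\}}$ let
\[
\st(y)(s)=y(s,0)+y(s,1),\qquad yP=\sum_{s,a}y(s,a)P(s,a,\cdot).
\]
An action $y$ is \emph{feasible} at $x$ if it is a nonnegative integer vector with $\st(y)=x$ and $\sum_sy(s,1)=\alpha N$. Given $y$, the arms move independently. We write $X'$ for the next state, whose mean is $yP$, and
\[
Kh(y)=\E[h(X')\mid y].
\]
A policy $\pi$ may be randomized and history dependent. With states $X_t$ and actions $Y_t$, its value from a given initial state is
\[
V^\pi_N=\liminf_{T\to\infty}\frac1{NT}\sum_{t<T}\E[r\cdot Y_t].
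\]
Its optimality gap is $V_N^*-V_N^\pi$, where $V_N^*=\sup_\pi V^\pi_N$.

The instance $(P,r,\alpha)$ is fixed and $N$ is sufficiently large. Constants $C$ depend only on the instance, and $\Ot$ also hides powers of $\log N$. We write $\negl$ for a bound that depends only on the instance and $N$, and is $O(N^{-k})$ for every $k$. The norm $\|\cdot\|$ is the $\ell_1$ norm. Computation is counted in operations on real numbers; a floor, a square root or a binomial draw counts as one operation.

\section{\texttt{Follow-the-Fitted-Value}: A simulation-based policy}\label{sec:policy}

\subsection{Single-armed problem}

The standard relaxation, whose value we denote by $\Vrel$, is
\begin{equation}\tag{LP}\label{lp}
\max_{y\ge0}\ r\cdot y\quad\text{subject to}\quad \sum_s y(s,1)=\alpha,\quad yP=\st(y),\quad \sum_{s,a}y(s,a)=1.
\end{equation}

\begin{assumption}[Regularity]\label{as:reg}\leavevmode
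\begin{enumerate}
\item[(a)] \eqref{lp} has a unique optimal solution $y^*$. Let $\cB$ be its support.
\item[(b)] Join two states $s',s''$ if $P(s,a,s')P(s,a,s'')>0$ for some $(s,a)\in\cB$. This graph on $\sS$ is connected.
\item[(c)] The map $\Phi$ in \eqref{eq:Phi} below has no eigenvalue of modulus one.
\end{enumerate}
\end{assumption}

Let $\mu^*=\st(y^*)$. By (b), each state is a successor of a pair in $\cB$, so $\mu^*>0$. Under the policy $\bar\pi(a\mid s)=y^*(s,a)/\mu^*(s)$, joined states belong to the same closed class and the same cyclic subclass. Hence its kernel $P_{\bar\pi}$ is irreducible and aperiodic.

Since $y^*$ is a vertex, $|\cB|\le d+1$. So at most one state $\tilde s$ is \emph{neutral}, meaning that both its pairs are in $\cB$. The instance is \emph{degenerate} if there is no neutral state. Let $\sS'$ be the set of non-neutral states, and for $s\in\sS'$ let $a_s$ be the action with $(s,a_s)\in\cB$.

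\paragraph{Costs.}
By strict complementarity \cite{GT56}, there are multipliers $\lambda$ and $\chi$ such that
\begin{equation}\label{eq:c}
c(s,a)\triangleq\Vrel+\lambda(a-\alpha)+\chi(s)-\sum_{s'}P(s,a,s')\chi(s')-r(s,a)
\end{equation}
is zero on $\cB$ and positive elsewhere. Summing over arms and time gives, for every policy,
\begin{equation}\label{eq:reward}
V_N^\pi=\Vrel-\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\E[c\cdot Y_t].
\end{equation}

\paragraph{Local dynamics.}
Throughout, $z=x-N\mu^*$ and $v=y-Ny^*$. Then $z$ belongs to the space $\cZ$ of zero-sum vectors, and we regard functions on $\cZ$ also as functions of $x$. If $y$ is feasible at $x$, then $v$ belongs to
\[
\cC(z)=\Big\{v:\ \st(v)=z,\ \ \sum_sv(s,0)=\sum_sv(s,1)=0,\ \ v\ge0\text{ outside }\cB\Big\}.
\]
Put $\Delta(s,a)=P(s,a,\cdot)-P(\tilde s,a,\cdot)$, omitting the second term in the degenerate case. For $z\in\cZ$ and $s\in\sS'$ define
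\begin{equation}\label{eq:Phi}
\Phi z=\sum_{s\in\sS'}z(s)\Delta(s,a_s),\qquad b_s=\Delta(s,1-a_s)-\Delta(s,a_s),\qquad c_s=c(s,1-a_s)>0 .
\end{equation}
For $v\in\cC(z)$, set $u_s=v(s,1-a_s)\ge0$. Substitution gives
\begin{equation}\label{eq:local}
vP=\Phi z+\sum_{s\in\sS'}u_sb_s,\qquad c\cdot v=\sum_{s\in\sS'}c_su_s,\qquad \|v\|\le C(\|z\|+\|u\|).
\end{equation}
If there is a neutral state, then $v\mapsto u$ is an affine bijection from $\cC(z)$ onto $\R_+^{\sS'}$, and local stability means that $\Phi$ has spectral radius less than one. In the degenerate case $\Phi z=zP_{\bar\pi}$, so (c) is automatic.

Write $\cZ=\cZ_-\oplus\cZ_+$ for the invariant subspaces of $\Phi$ with eigenvalues inside and outside the unit circle. Choose $\rho<1$ and Euclidean norms on them such that $|\Phi z_-|_-\le\rho|z_-|_-$ and $|\Phi z_+|_+\ge|z_+|_+/\rho$. Define
\[
\psi(z)=\theta_0\big(|z_-|_--|z_+|_+\big).
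\]
By \eqref{eq:local}, we can fix $\theta_0>0$ so small that $|\psi(vP)-\psi(\Phi z)|\le c\cdot v/2$ whenever $v\in\cC(z)$. None of these objects depends on $N$.

\subsection{Constructing the $N$-armed policy}

We use the parameters
\[
L=\lceil\ln N\rceil,\qquad M=L^2\sqrt N,\qquad R=\lceil L^3\sqrt N\rceil,\qquad D=L^7,\qquad J=2L^5.
\]

\paragraph{The window.}
For each action $a$ fix a pair $(s^a,a)\in\cB$, and let $I$ consist of the other $2d-2$ pairs. A vector $y$ with action totals $\alpha N$ and $(1-\alpha)N$ is determined by its coordinates in $I$. Let $y^\circ$ be the vector with coordinates $\lfloor Ny^*(i)\rfloor$, $i\in I$. The \emph{window} $\Omega$ is the box
\[
|y(i)-y^\circ(i)|\le R\quad(i\in I\cap\cB),\qquad 0\le y(i)\le2R\quad(i\in I\setminus\cB).
\]
Let $\OZ$ be its set of integer points. Let $\Omega(x)$ and $\OZ(x)$ be the subsets on which $\st(y)=x$. Every point of $\OZ(x)$ is feasible at $x$.

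Let $\cP$ be the space of polynomials of degree at most $D$ in each coordinate in $I$. In each side of the box, take $D+1$ integers within distance one of its $D+1$ Chebyshev points. The points of the product grid are the \emph{nodes}, and $\cI$ denotes interpolation at the nodes by an element of $\cP$.

\paragraph{The auxiliary problem.}
We plan in an auxiliary MDP. In state $x$ it offers the \emph{ordinary} actions $y\in\OZ(x)$, at cost $c\cdot y$. It also offers a fictitious \emph{reset}, at cost $M-\psi(z)$, after which the next state is drawn as under $y^\circ$. Its Bellman operator is $\sT=\sB K$, where
\[
\sB q(x)=\min\Big\{M-\psi(z)+q(y^\circ),\ \min_{y\in\OZ(x)}[c\cdot y+q(y)]\Big\}.
\]

For $q\in\cP$ put $\varphi(y)=c\cdot y+q(y)$. The routine $\Search(q,x)$ returns nothing if $\Omega(x)$ is empty. Otherwise it takes two steps.
\begin{enumerate}
\item By bisection, find an integer point $\tilde y$ within distance one of some $y\in\Omega(x)$ that satisfies $\varphi(y)\le\min_{\Omega(x)}\varphi+N^{-1/2}$.
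\item Return the minimizer of $\varphi$ among the points of $\OZ(x)$ within distance $D^2$ of $\tilde y$.
\end{enumerate}
These distances are $\ell_\infty$ distances in the coordinates $I$. Let $\widehat\sB q(x)$ be $\sB q(x)$ with the inner minimum replaced by $\varphi(\Search(q,x))$, or by $+\infty$ if nothing is returned.

\paragraph{Recovery.}
The real system cannot reset, so it runs a recovery routine instead. Let $\ua=\min\{\alpha,1-\alpha\}$. Fix $\tau$ with $P_{\bar\pi}^\tau(s,\cdot)\ge\mu^*/2$ for all $s$, and put $\beta=\beta(z)=\max_s(-z(s)/\mu^*(s))$.

A \emph{block} of $\tau$ steps begins by computing a deterministic plan $(x_t,y_t)$ with $x_0=x$ and $x_{t+1}=y_tP$. Write $x=(N-\beta)\mu^*+(z+\beta\mu^*)$; the second part is nonnegative and has mass $\beta$. In the plan, the first part and a fraction $\ua$ of the second part follow $\bar\pi$. The remaining mass is activated in the state-independent proportion that makes the budget exact. At step $t$, the routine activates $\lfloor\min\{y_t(s,1),X_t(s)\}\rfloor$ arms in each state $s$, and then arbitrary further arms until the budget is met.

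\begin{algorithm}[t]
\caption{\texttt{Follow-the-Fitted-Value}, $\FTFV(n)$}\label{alg}
\begin{algorithmic}[1]
\State $h_0\gets-\psi$
\For{$j=0,1,\dots,J$}\Comment{\emph{Planning}}
\State At each node $y$, average $h_j(X')$ over $n$ fresh samples of $X'$ given $y$
\State Let $q_j\in\cP$ interpolate these averages, and shift it so that $q_j(y^\circ)=0$
\State Let $h_{j+1}=\widehat\sB q_j$, to be evaluated on demand
\EndFor
\Loop\Comment{\emph{Execution, with current state $x$}}
\If{$\hat y=\Search(q_J,x)$ exists and attains $\widehat\sB q_J(x)$}
\State Apply $\hat y$
\Else
\State Run recovery blocks until one of them ends with $\|z\|\le L\sqrt N$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Discussion on \FTFV{} and the role of the reset}

Algorithm~\ref{alg} gives the full policy. The reset caps the value function, which confines planning to the window. Its price has to include $\psi$. Without that term, an unstable system could drift out of the window at no cost and reset for little compared with the cost of steering back. With it, a good action almost never leads to a state where the reset is attractive. The auxiliary problem then has essentially the same optimal value as the real one.

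\section{Theoretical result on optimality gap}\label{sec:result}

\subsection{General position}

Our sharpest bound needs one more condition. It rules out exact ties between ways of correcting an unstable deviation. Let $m=\dim\cZ_+$, let $\Phi_+$ be the restriction of $\Phi$ to $\cZ_+$, and let $b_s^+$ be the component of $b_s$ in $\cZ_+$.

\begin{assumption}[General position]\label{as:gp}
There is a neutral state, and any $m+1$ members of the family
\[
w_{s,j}=(\Phi_+^{-j}b_s^+,\ c_s)\in\cZ_+\times\R,\qquad s\in\sS',\ j=0,1,2,\dots,
\]
are linearly independent.
\end{assumption}

\begin{proposition}\label{prop:generic}
For every $d\ge2$ and $\alpha\in(0,1)$, Assumptions~\ref{as:reg} and~\ref{as:gp} hold for Lebesgue-almost every $(P,r)$.
\end{proposition}

Appendix~\ref{app:generic} proves this and discusses the two examples of \cite{HXCW23}.

\subsection{Bounds on the optimality gap}

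\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:reg} hold and let $n\ge N$. The policy $\FTFV(n)$ uses $\Ot(n)$ operations for planning, $\Ot(1)$ memory, and $\Ot(1)$ operations per step to compute $Y_t$ from $X_t$. With probability $1-\negl$ over the planning samples, for every initial state,
\begin{equation}\label{eq:main-a}
V_N^*-V_N^{\FTFV(n)}\le\Ot\Big(\frac1{N^{3/2}}+\frac1{\sqrt{Nn}}\Big).
\end{equation}
If Assumption~\ref{as:gp} also holds, then
\begin{equation}\label{eq:main-b}
V_N^*-V_N^{\FTFV(n)}\le\Ot\Big(\frac1{N\sqrt n}\Big)+\negl .
\end{equation}
The hidden factors and the threshold on $N$ do not depend on $n$.
\end{theorem}

\begin{corollary}\label{cor}
For almost every $(P,r)$, there are policies with $\Ot(1)$ memory and $\Ot(1)$ operations per step that achieve the following.
\begin{enumerate}
\item[(i)] For each $k\ge3/2$, expected gap $O(N^{-k})$ after $\Ot(N^{2k-2})$ planning operations.
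\item[(ii)] Expected gap smaller than every power of $N$, with no offline computation that depends on $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:generic} and \eqref{eq:main-b}. The failure event contributes $\negl$ to the expected gap. For (i), let $n$ be $N^{2k-2}$ times a large power of $L$. For (ii), let $n=N^L$ and perform $\Ot(1)$ planning operations per time step, taking arbitrary feasible actions meanwhile. Planning ends in finite time, so it does not affect the average reward.
\end{proof}

Part (ii) has a quasi-polynomial transient. Its content is that polylogarithmic memory and work per step suffice for a superpolynomially small gap.

\paragraph{Proof sketch.}
The proof is in Appendix~\ref{app:proof}. A Gaussian control problem supplies a function $h^0$ that solves the auxiliary Bellman equation up to $O(N^{1/3})$. Using $h^0$ as a Lyapunov function, we show that $\sT^L$ is a contraction. Its fixed point $h_*$ satisfies the Bellman inequality for every real action, and so it bounds $V_N^*$ from above.

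The accuracy of $h^0$ does not limit the accuracy of the policy. Planning converges to $h_*$, and its only non-negligible errors come from sampling and from \Search. Under general position the Gaussian problem is uniformly curved at its minimizers. The fitted polynomials inherit this curvature, which makes \Search{} exact.

\section{Conclusion}\label{sec:conc}

For almost every average-reward RB, stable or not, no power of $N$ limits the optimality gap of efficient policies. Regular degenerate instances admit a gap of $\Ot(N^{-3/2})$. We leave open whether degenerate instances also admit every polynomial order. We do not treat continuous time, where there is no one-step smoothing, or heterogeneous arms.

\appendix

\section{Computational costs of \FTFV}\label{app:cost}

We use the following result \cite{Ren92}. Whether $p$ polynomial equations and inequalities of degree at most $\delta\ge2$ in $k$ real variables have a common solution can be decided in $(p\delta)^{O(k)}$ arithmetic operations and comparisons.

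The first step of \Search{} asks whether $\varphi$ is at most a given level somewhere in the intersection of $\Omega(x)$ with a sub-box. It bisects the level in $[-N,N]$ to accuracy $N^{-1/2}$, and then bisects each side of the box to length one. The interval $[-N,N]$ contains the minimum whenever Lemma~\ref{lem:search} is applied. This takes $O(\log N)$ decisions, each of cost $(dD)^{O(d)}$. The second step evaluates $\varphi$ at no more than $(2D^2+1)^{2d-2}$ points. So one call costs $\Ot(1)$.

Planning draws $(J+1)(D+1)^{2d-2}n$ samples. Each needs $O(d^2)$ binomial draws and at most one call of \Search. Only running sums and two polynomials are stored. A recovery step costs $O(1)$. This proves the cost claims of Theorem~\ref{thm:main}. As for any policy, observing the arms and passing actions to them takes additional time linear in $N$.

\section{Sufficient conditions for the assumptions}\label{app:generic}

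Assumption~\ref{as:reg}(b) holds if $P$ is positive. It also holds if $P_{\bar\pi}$ is irreducible and $P(s,a,s)>0$ for all $(s,a)\in\cB$.

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
We may assume that $P$ is positive. The feasible set of \eqref{lp} does not depend on $r$, so the optimum is unique for almost every $r$. If there is no neutral state, some deterministic policy has activation frequency exactly $\alpha$. That frequency is a rational function of $P$. It tends to $0$ or $1$ as all rows tend to the same point mass, so it equals $\alpha$ only on a null set.

Now fix one of the finitely many choices of $\tilde s$ and $(a_s)$. Call the rows of $P$ and the rewards indexed by $\cB$ the \emph{basic data}. The map $\Phi$ sends the basis vector $\mathbf 1_s-\mathbf 1_{\tilde s}$ to $\Delta(s,a_s)$. So its matrix is a surjective affine function of the basic data. Let $\lambda_1,\dots,\lambda_{d-1}$ be its eigenvalues, and put $\lambda_0=1$. Outside a null set:
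\begin{itemize}
\item $\lambda_k\ne0$ and $\lambda_k\lambda_l\ne1$ for all $k,l\ge1$;
\item every square submatrix of $(\lambda_k^{-j})_{0\le k<d,\,j\ge0}$ is nonsingular.
\end{itemize}
Indeed, each of these countably many conditions says that a nonzero polynomial in $\lambda_1,\dots,\lambda_{d-1}$ does not vanish. Its product over all permutations of the eigenvalues is a nonzero polynomial in the matrix entries. The first item gives Assumption~\ref{as:reg}(c). The second implies that the $\lambda_k$ are distinct.

The $d+1$ columns of \eqref{lp} indexed by $\cB$ are independent. Hence the basic data determine $\Vrel$, $\lambda$ and $\chi$, the last up to a constant. Given the basic data, $(w_{s,0})_{s\in\sS'}$ is therefore a surjective affine function of the remaining rows and rewards. Also $w_{s,j}=(\Phi_+\oplus1)^{-j}w_{s,0}$.

It remains to show that, for any $m+1$ indices $(s,j)$, the determinant of the corresponding vectors is a nonzero polynomial in $(w_{s,0})_s$. We may test this over $\mathbb C$. Split the $m+1$ eigenvectors of $\Phi_+\oplus1$ into groups, one for each $s$, of size equal to the number of chosen indices with first entry $s$. Let $w_{s,0}$ be the sum of the eigenvectors in its group. In the eigenbasis the matrix is block diagonal, and each block is nonsingular by the second item.
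\end{proof}

\paragraph{Examples.}
These illustrations are not used in the proofs. The eight-state example of \cite{HXCW23} is degenerate. Its LP optimum is unique, and its optimal chain is irreducible with self-loops, so \eqref{eq:main-a} applies.

The three-state example there has a positive kernel and neutral state $2$. Numerically, $c_1\approx0.199$, $c_3\approx0.133$, and $\Phi$ has eigenvalues $\lambda_1\approx-1.133$ and $\lambda_2\approx-0.059$. So this instance and all nearby ones are unstable, with $m=1$. Assumption~\ref{as:gp} asks that $(b_3^+/c_3)/(b_1^+/c_1)$ be finite, nonzero and not an integer power of $\lambda_1$. This ratio is about $-3.66$, whereas $|\lambda_1|^{10}\approx3.49$ and $|\lambda_1|^{11}\approx3.96$. So \eqref{eq:main-b} applies.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Overview and preliminaries}

Assumption~\ref{as:reg} is in force throughout. Section~\ref{app:smooth} establishes the smoothing properties of one transition. Sections~\ref{app:gauss} and~\ref{app:contr} construct $h^0$ and $h_*$. Section~\ref{app:search} analyzes \Search, and Section~\ref{app:final} completes the proof.

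We write $\spn(h)=\max h-\min h$ and $\|q\|_\Omega=\max_\Omega|q|$. The operator $\sT$ is nonexpansive for $\spn$ and for the supremum norm. A variance bound and Hoeffding's inequality give, for every action $y$,
\begin{equation}\label{eq:hoef}
\E\|X'-yP\|\le C\sqrt N,\qquad \mathbb P\big(\|X'-yP\|>L\sqrt N\big)\le\negl.
\end{equation}
Every $y\in\Omega$ has $\|v\|=O(R)$. Conversely, if $v\in\cC(z)$ and $\|v\|\le R-1$, then $y\in\Omega(x)$. The state marginals and action totals are transportation constraints, which are totally unimodular. Hence:
\begin{equation}\label{eq:round}
\text{each $y\in\Omega(x)$ is a convex combination of points of $\OZ(x)$ within $\ell_\infty$ distance $1$ of $y$.}
\end{equation}

\begin{lemma}[Dissipation]\label{lem:diss}
There is $\eta>0$ such that $c\cdot v+\psi(z)-\psi(vP)\ge\eta\|v\|$ for all $z\in\cZ$ and $v\in\cC(z)$. Consequently, every feasible action satisfies
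\begin{equation}\label{eq:ell}
\ell(y)\triangleq c\cdot y+\psi(z)-K\psi(y)\ge\eta\|v\|-C\sqrt N.
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi(z)-\psi(\Phi z)\ge\theta_0(1-\rho)(|z_-|_-+|z_+|_+)$ and $\psi(vP)-\psi(\Phi z)\le c\cdot v/2$. The first claim now follows from \eqref{eq:local}. The second follows from $c\cdot y=c\cdot v$, \eqref{eq:hoef} and the Lipschitz continuity of $\psi$.
\end{proof}

Define the deterministic cost of removing a deviation by
\[
F(z)=\inf\Big\{\sum_{t\ge0}c\cdot v_t:\ z_0=z,\ v_t\in\cC(z_t),\ z_{t+1}=v_tP,\ z_t\to0\Big\}.
\]

\begin{lemma}[Recovery]\label{lem:rec}
From any state, recovery lasts $O(N)$ steps in expectation. The function $F$ is finite and sublinear, hence convex and Lipschitz. It satisfies $F+\psi\ge0$ and $F(z)=\inf_{v\in\cC(z)}[c\cdot v+F(vP)]$.
\end{lemma}

\begin{proof}
The function $\beta$ is Lipschitz and $\|z\|/2\le\beta(z)\le C\|z\|$. Also $\beta\le N$ at every state. Suppose the part of mass $\ua\beta$ activates a proportion $p$. Then the remaining mass must activate the proportion $(\alpha-\ua p)/(1-\ua)$, which lies in $[0,1]$. So the plan exists. It satisfies $\|y_t-Ny^*\|\le2\beta$ and $x_\tau\ge(N-\beta+\ua\beta/2)\mu^*$. Thus it multiplies $\beta$ by at most $1-\ua/2$.

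The real actions satisfy $\|Y_t-y_t\|\le C(\|X_t-x_t\|+1)$. Induction and \eqref{eq:hoef} give $\E\|X_\tau-x_\tau\|\le C\sqrt N$. So a block ends with expected $\beta$ at most $(1-\ua/2)\beta+C\sqrt N$. This is at most $\beta-1$ when $\|z\|>L\sqrt N$, and optional stopping gives the first claim.

Sums and positive multiples of admissible trajectories are admissible, so $F$ is sublinear. Concatenating plans gives $F(z)\le C\beta(z)$ whenever $N\mu^*+z\ge0$, and hence for all $z$ by homogeneity. Summing Lemma~\ref{lem:diss} along a trajectory gives $F+\psi\ge0$. The last identity follows by separating the first step.
\end{proof}

\subsection{Smoothing by one transition}\label{app:smooth}

Fix a spanning tree of the graph in Assumption~\ref{as:reg}(b). For each edge $e=\{s',s''\}$, fix a pair in $\cB$ that witnesses it. Every $y\in\OZ$ has $y(i)\ge Ny^*(i)/2$ for $i\in\cB$. We can therefore \emph{reserve} disjoint groups of $n_0=\Theta(N)$ arms, one for each edge, in the witnessing pairs. Every zero-sum vector $\xi$ has a unique expansion $\sum_ek_e(\mathbf 1_{s'}-\mathbf 1_{s''})$. Here $|k_e|\le\|\xi\|/2$, and the $k_e$ are integers if $\xi$ is integral.

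\begin{lemma}[Interpolation]\label{lem:interp}\leavevmode
\begin{enumerate}
\item[(a)] If $q\in\cP$, its partial derivatives of order $j$ are at most $(D^2/R)^j\|q\|_\Omega$ in absolute value on $\Omega$.
\item[(b)] The interpolant of data bounded by $1$ is bounded on $\Omega$ by $(C\ln D)^{2d-2}=o(L)$.
\item[(c)] For every $h$, we have $|\cI Kh-Kh|\le\negl\cdot\|h\|_\infty$ on $\OZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two classical facts about a polynomial $p$ of degree at most $D$ on an interval of length $2R$ \cite{Riv90}. Markov's inequality gives $\|p'\|_\infty\le D^2\|p\|_\infty/R$, which proves (a). Also, $\|p\|_\infty$ is at most $C\ln D$ times the maximum of $|p|$ at the $D+1$ Chebyshev points. Moving those points by at most one changes the values by at most $D^2\|p\|_\infty/R$, and $D^2\ln D=o(R)$. So the second fact holds for our nodes with a doubled constant. In particular the nodes are distinct. Taking the product over coordinates proves (b).

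For (c), we first bound finite differences along a coordinate $i=(s,a)\in I$. Increasing $y(i)$ by one moves an arm from $(s^a,a)$ to $(s,a)$. So a forward difference of $Kh$ of order $j$, taken inside $\OZ$, equals $\int h\,\mathrm d(\sigma^{*j}*\nu)$. Here $\sigma=P(s,a,\cdot)-P(s^a,a,\cdot)$ is viewed as a signed measure on the unit vectors. The measure $\nu$ is the law of the counts produced by the other $N-j$ arms, which include the reserved groups. Write $\sigma=\sum_ek_e\sigma_e$, where $|k_e|\le1$ and $\sigma_e=\delta_{\mathbf 1_{s'}}-\delta_{\mathbf 1_{s''}}$.

Let $p$ be the transition law of the pair witnessing $e$, and let $\nu_k$ be the multinomial law with $k$ trials and probabilities $p$. Then $\nu_k(x-\mathbf 1_{s'})=\nu_{k+1}(x)\,x(s')/((k+1)p(s'))$, and likewise for $s''$. With $X\sim\nu_{k+1}$, this gives
\[
\|\sigma_e*\nu_k\|=\E\Big|\frac{X(s')}{(k+1)p(s')}-\frac{X(s'')}{(k+1)p(s'')}\Big|\le\frac C{\sqrt{k+1}}.
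\]
Expand $\sigma^{*j}$ into $(d-1)^j$ products. Convolve each factor $\sigma_e$ with the law of its own $\lfloor n_0/j\rfloor$ arms from the group of $e$. The $\ell_1$ norm is submultiplicative under convolution. So the difference of order $j$ is at most $(Cj/N)^{j/2}\|h\|_\infty$.

Now apply Newton's forward formula on a coordinate line of $\OZ$. On that line, $Kh$ differs from a polynomial of degree at most $D$ by no more than
\[
\binom{2R}{D+1}\Big(\frac{C(D+1)}N\Big)^{\frac{D+1}2}\|h\|_\infty
\le\Big(\frac{CR^2}{N(D+1)}\Big)^{\frac{D+1}2}\|h\|_\infty\le2^{-D}\|h\|_\infty .
\]
Let $\cI_i$ denote interpolation in coordinate $i$. Since $\mathrm{id}-\cI=\sum_i\cI_1\cdots\cI_{i-1}(\mathrm{id}-\cI_i)$, the one-dimensional bounds prove (c).
\end{proof}

\begin{lemma}[Overlap]\label{lem:overlap}
For every $C_1$ there is $\omega>0$ with the following property. If $y,y'\in\OZ$ are within $C_1\sqrt N$ of $Ny^*$, then the laws of $X'$ under $y$ and $y'$ have total variation distance at most $1-\omega$.
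\end{lemma}

\begin{proof}
Reserve the same groups in both systems. Using common randomness, reveal which reserved arms land in their own edge and where the other reserved arms land. Also reveal the moves of all unreserved arms. Conditionally, each next state is an offset plus $\sum_e\zeta_e(\mathbf 1_{s'}-\mathbf 1_{s''})$. The $\zeta_e\sim\mathrm{Bin}(n_e,p_e)$ are independent and have the same laws in both systems, with constants $p_e\in(0,1)$.

The offsets differ by an integral zero-sum vector of expected norm $O(\sqrt N)$. With probability at least $1/2$, all its coefficients $k_e$ are $O(\sqrt N)$ and all $n_e$ are $\Theta(N)$. On that event, the de Moivre--Laplace local limit theorem shows that $\mathrm{Bin}(n_e,p_e)$ and its shift by $k_e$ share a mass bounded away from zero. Multiply over the $d-1$ edges.
\end{proof}

\subsection{An approximate solution of the Bellman equation}\label{app:gauss}

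Let $W$ be a centered Gaussian vector in $\cZ$ with covariance $\Sigma=\sum_{s,a}y^*(s,a)\Sigma_{s,a}$. Here $\Sigma_{s,a}$ is the covariance of $\mathbf 1_{S'}$ for $S'\sim P(s,a,\cdot)$. By Assumption~\ref{as:reg}(b), $W$ is nondegenerate on $\cZ$.

\begin{lemma}[Gaussian problem]\label{lem:gauss}
There are a constant $\bar g$ and a convex function $\bar h$ on $\cZ$ such that, with $H(w)=\E\bar h(w+W)$,
\[
\bar h(z)+\bar g=\min_{v\in\cC(z)}[c\cdot v+H(vP)],\qquad \bar h(z+z')-\bar h(z)\le F(z'),\qquad \bar h+\psi\ge0.
\]
\end{lemma}

\begin{proof}
Let $\sG h(z)=\inf_{v\in\cC(z)}[c\cdot v+\E h(vP+W)]$. This operator preserves convexity and is nonexpansive in the supremum norm. By Lemma~\ref{lem:rec}, $\|\sG F-F\|_\infty\le C$. For $\gamma\in(0,1)$, the map $h\mapsto\sG(\gamma h+(1-\gamma)F)$ is thus a contraction on the complete space of convex functions at bounded distance from $F$. Its fixed point satisfies $(1-\gamma)\|h_\gamma-F\|_\infty\le C$. By convexity,
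\[
h_\gamma(z+z')-h_\gamma(z)\le\lim_{t\to\infty}\frac{h_\gamma(z+tz')-h_\gamma(z)}t=F(z').
\]
So the $h_\gamma$ are uniformly Lipschitz.

Let $i_\gamma=\inf(h_\gamma+\psi)$. Since $\inf(F+\psi)=0$, we have $(1-\gamma)|i_\gamma|\le C$. By Lemma~\ref{lem:diss}, each $v\in\cC(z)$ satisfies
\[
\psi(z)+c\cdot v+\E[\gamma h_\gamma+(1-\gamma)F](vP+W)\ge\eta\|v\|-C+\gamma i_\gamma\ge\eta\|v\|-C'+i_\gamma .
\]
As $\|v\|\ge\|z\|$, the infimum $i_\gamma$ is attained in a ball independent of $\gamma$. Hence $0\le h_\gamma(0)-i_\gamma\le C$. The same display confines the minimizing $v$ to $\|v\|\le C(1+\|z\|)$.

By Arzel\`a--Ascoli, along some sequence $\gamma\to1$ we have $h_\gamma-i_\gamma\to\bar h$ locally uniformly and $(1-\gamma)i_\gamma\to\bar g$. Pass to the limit in
\[
(h_\gamma-i_\gamma)+(1-\gamma)i_\gamma=\sG\big(\gamma(h_\gamma-i_\gamma)+(1-\gamma)F\big).
\]
The uniform Lipschitz bound and the bound on the minimizers justify this step.
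\end{proof}

We now rescale and cap this solution. Define
\begin{gather*}
\bar h_N(z)=\sqrt N\,\bar h(z/\sqrt N),\qquad \bar Q(y)=c\cdot y+\sqrt N\,H(vP/\sqrt N),\\
M'=M+\sqrt N(H(0)-\bar g),\qquad f^0=\min\{\bar h_N+\psi,\ M'\},\qquad h^0=f^0-\psi .
\end{gather*}
These functions have Lipschitz constants $O(1)$, and $0\le\bar h_N+\psi\le C(\|z\|+\sqrt N)$. By Lemma~\ref{lem:diss} and $\bar h+\psi\ge0$,
\begin{equation}\label{eq:Qcoer}
\bar Q(y)+\psi(z)\ge\eta\|v\|-C\sqrt N\qquad\text{for }v\in\cC(z).
\end{equation}

\begin{lemma}[Comparison]\label{lem:comp}
For every sufficiently small constant $\theta>0$, put $U(x)=(1+\theta)M-\psi(z)$. Then, uniformly in $x$ and $y\in\OZ(x)$,
\begin{equation}\label{eq:comp}
\min\{c\cdot y+Kh^0(y),\,U(x)\}=\min\{\bar Q(y),\,U(x)\}+O(N^{1/3}).
\end{equation}
Moreover, $\delta_0\triangleq\|\sT h^0-h^0-\bar g\sqrt N\|_\infty=O(N^{1/3})$.
\end{lemma}

\begin{proof}
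We first show, by Lindeberg's replacement method, that on $\OZ$
\begin{equation}\label{eq:clt}
c\cdot y+K\bar h_N(y)=\bar Q(y)+O(N^{1/3}).
\end{equation}
Convolve $\bar h_N$ with a Gaussian kernel of width $N^{1/3}$. This changes it by $O(N^{1/3})$. Its second and third derivatives become $O(N^{-1/3})$ and $O(N^{-2/3})$. Replacing the $N$ arm transitions, one at a time, by Gaussians with the same means and covariances costs $O(N\cdot N^{-2/3})$. The resulting covariance is $N\Sigma+O(R)$. Changing it to $N\Sigma$ costs $O(RN^{-1/3})$. This proves \eqref{eq:clt}.

Let $\Lambda$ be a Lipschitz constant of $\bar h_N+\psi$. If $(\bar h_N+\psi)(vP)\le M'-\Lambda L\sqrt N$, then \eqref{eq:hoef} gives $Kh^0(y)=K\bar h_N(y)\pm\negl$, and \eqref{eq:comp} follows. Otherwise $\|v\|\ge\|vP\|\ge M/C$ and $Kf^0(y)\ge M-CL\sqrt N$. By \eqref{eq:ell}, for small $\theta$,
\[
c\cdot y+Kh^0(y)+\psi(z)=\ell(y)+Kf^0(y)\ge(1+\theta)M .
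\]
Since $h^0\le\bar h_N$, \eqref{eq:clt} then gives $\bar Q(y)\ge U(x)-O(N^{1/3})$. So \eqref{eq:comp} holds in this case too.

The point $y^\circ$ falls in the first case, so $Kh^0(y^\circ)=\sqrt NH(0)+O(N^{1/3})$. The reset term of $\sT h^0(x)$ is therefore less than $U(x)$, and
\[
\sT h^0(x)=\min\Big\{M'-\psi(z)+\bar g\sqrt N,\ \min_{\OZ(x)}\bar Q\Big\}+O(N^{1/3}).
\]
By Lemma~\ref{lem:gauss}, the minimum of $\bar Q$ over $Ny^*+\cC(z)\supseteq\OZ(x)$ is $\bar h_N(z)+\bar g\sqrt N$. If this value exceeds $U(x)$, it plays no role in the display. Otherwise \eqref{eq:Qcoer} shows that the minimizer has $\|v\|=O(M)=o(R)$. It then lies in $\Omega(x)$, and by \eqref{eq:round} a point of $\OZ(x)$ is only $O(1)$ worse. In both cases $\sT h^0(x)=h^0(x)+\bar g\sqrt N+O(N^{1/3})$.
\end{proof}

\subsection{The exact solution}\label{app:contr}

For the reset action set $y=y^\circ$ and $\ell=M-K\psi(y^\circ)=M+O(\sqrt N)$. For any action of the auxiliary problem, define its advantage by
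\[
A^0=\text{(cost)}+Kh^0(y)-h^0(x)-\bar g\sqrt N=\ell+Kf^0(y)-f^0(x)-\bar g\sqrt N .
\]
By Lemma~\ref{lem:comp}, every action has $A^0\ge-\delta_0$, and in each state some action has $A^0\le\delta_0$. The bound $\ell\ge\eta\|v\|-C\sqrt N$ holds for the reset as well. Recall that $f^0(x)\le\min\{M',C(\|z\|+\sqrt N)\}$. We can therefore fix $\theta\in(0,1)$ in Lemma~\ref{lem:comp} so small that $\ell\ge\theta f^0(x)-C\sqrt N$ for every action. This gives the drift inequality
\begin{equation}\label{eq:drift}
Kf^0(y)\le(1-\theta)f^0(x)+A^0+C\sqrt N.
\end{equation}

\begin{lemma}[Contraction]\label{lem:contr}
If $\spn(h-h^0)\le\sqrt N$ and $\spn(h'-h)\le4M$, then
\[
\spn(\sT^Lh'-\sT^Lh)\le\Big(1-\frac1{4L^2}\Big)\spn(h'-h).
\]
\end{lemma}

\begin{proof}
Call an $L$-step policy of the auxiliary problem, with its initial state, \emph{good} if $\E\sum_{t<L}A_t^0\le3\sqrt N$. A good policy has $\E A^0_t\le4\sqrt N$ for each $t$. By \eqref{eq:drift},
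\[
\E f^0(X_{L-1})\le(1-\theta)^{L-1}M'+C\sqrt N=O(\sqrt N).
\]
The definition of $A^0$ then gives $\E\ell_{L-1}=O(\sqrt N)$. So its last action satisfies $\E\|v\|=O(\sqrt N)$. By Markov's inequality and Lemma~\ref{lem:overlap}, the laws of $X_L$ under any two good policies are at total variation distance at most $1-\omega/4$, for a constant $\omega>0$.

Shift by constants so that $0\le h-h^0\le\sqrt N$ and $0\le h'-h\le\Delta$, where $\Delta=\spn(h'-h)$. By telescoping, $\sT^Lh(x)=h^0(x)+L\bar g\sqrt N+w(x)$, where
\[
w(x)=\min_\pi\E_x^\pi\Big[\sum_{t<L}A_t^0+(h-h^0)(X_L)\Big]\le L\delta_0+\sqrt N\le2\sqrt N.
\]
Define $w'$ in the same way from $h'$. Let $\pi$ attain $w(x)$ and let $\pi'$ attain $w'(x')$. Then $\pi$ is good, and
\[
(w'-w)(x)\le\E^\pi_x(h'-h)(X_L)\le\Delta,\qquad (w'-w)(x')\ge\E^{\pi'}_{x'}(h'-h)(X_L).
\]
If $\pi'$ is good, then $(w'-w)(x)-(w'-w)(x')\le(1-\omega/4)\Delta$. If not, then $w'(x')>3\sqrt N$, and so $(w'-w)(x')\ge\sqrt N\ge\Delta/(4L^2)$. Either case gives the claim.
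\end{proof}

\begin{lemma}[Certificate]\label{lem:cert}
There are $h_*$ and $g_*$ with $\sT h_*=h_*+g_*$ and $\|h_*-h^0\|_\infty=\Ot(N^{1/3})$. For every state $x$ and every feasible action $y$ of the real problem,
\[
0\le A_*(y)\triangleq c\cdot y+Kh_*(y)-h_*(x)-g_*\le CN .
\]
Consequently every policy $\pi$ satisfies
\begin{equation}\label{eq:gap}
V_N^*-V_N^\pi\le\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\E A_*(Y_t).
\end{equation}
\end{lemma}

\begin{proof}
We have $\spn(\sT^Lh^0-h^0)\le2L\delta_0$. By Lemma~\ref{lem:contr}, $\sT^L$ maps the set $\{h:\spn(h-h^0)\le\sqrt N\}$ into itself and is a contraction on it modulo constants. Its unique fixed point $h_*$ satisfies $\spn(h_*-h^0)\le8L^3\delta_0$. The function $\sT h_*$ lies in the same set and is also a fixed point. Hence $\sT h_*=h_*+g_*$ for a constant $g_*$. After shifting $h_*$, the stated distance bound holds, and $g_*=\bar g\sqrt N+\Ot(N^{1/3})$.

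For $y\in\OZ(x)$, the equation gives $A_*(y)\ge0$. Any other feasible $y$ has $\|v\|>R-1$. Since $|h_*+\psi|\le2M$, \eqref{eq:ell} gives $A_*(y)\ge\eta(R-1)-O(M)>0$. The upper bound holds because each term of $A_*$ is $O(N)$.

Finally, \eqref{eq:reward} and telescoping give
\[
V_N^\pi=\Vrel-\frac{g_*}N-\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\E A_*(Y_t)
\]
for every policy. So $V_N^*\le\Vrel-g_*/N$, and \eqref{eq:gap} follows.
\end{proof}

\subsection{Curvature and the accuracy of \Search}\label{app:search}

For $e\in\R^{\sS'}$ write $b_e=\sum_se_sb_s$. The next lemma says that the Gaussian objective has, in every direction, either curvature or a nonzero partial derivative in a coordinate that the direction uses.

\begin{lemma}[Uniform curvature]\label{lem:curv}
Under Assumption~\ref{as:gp} there is $\kappa>0$ such that, for all $w\in\cZ$ and $\|e\|=1$,
\begin{equation}\label{eq:curv}
\nabla^2H(w)[b_e,b_e]+\sum_{s\in\sS'}|e_s|\,\big|c_s+\nabla H(w)b_s\big|\ge\kappa .
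\end{equation}
\end{lemma}

\begin{proof}
The choice $u=0$ in \eqref{eq:local} shows that $F=0$ on $\cZ_-$. By Lemma~\ref{lem:gauss}, $F$, $\bar h$ and $H$ depend only on the component in $\cZ_+$. We work in that space, and write $b_s$ and $b_e$ for their components in it. If $m=0$, then $H$ is constant and the claim follows from $c_s>0$. Assume $m\ge1$.

\emph{Step 1: $F$ is polyhedral.}
Let the controls $u_t\ge0$ have finite total cost. The trajectory from $\xi\in\cZ_+$ satisfies
\[
\Phi_+^{-t}\xi_t=\xi+\sum_{j<t}\sum_su_{j,s}\Phi_+^{-j-1}b_s .
\]
It tends to zero exactly when the right side does, and the stable component tends to zero in any case. Hence a linear functional $p$ satisfies $p\le F$ if and only if it belongs to
\[
\Pi=\{p:\ c_s+p(\Phi_+^{-j}b_s)\ge0\ \text{ for all }s\in\sS',\ j\ge1\}.
\]
Since $F$ is finite and sublinear, $\Pi$ is compact and $F(\xi)=\max_{p\in\Pi}p(\xi)$. As $\Phi_+^{-j}\to0$ and $c_s>0$, all but finitely many constraints are strict on a fixed neighborhood of $\Pi$. So $\Pi$ is a polytope.

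\emph{Step 2: $\bar h-F$ is bounded.}
We know that $\bar h\le\bar h(0)+F$. Jensen's inequality gives $H\ge\bar h$. Iterating the equation of Lemma~\ref{lem:gauss} therefore yields controls $u_0,\dots,u_{t-1}$, of total cost $\Xi$, such that
\[
\bar h(\xi)+t\bar g\ge\Xi+\bar h(\xi_t)\ge\Xi+\theta_0|\xi_t|_+ .
\]
The last step uses $\bar h\ge-\psi$. The same controls steer $\xi-\Phi_+^{-t}\xi_t$ to zero, so $F(\xi)\le\Xi+F(\Phi_+^{-t}\xi_t)$. Fix $t$ so large that $F\circ\Phi_+^{-t}\le\theta_0|\cdot|_+$. Then $\bar h\ge F-t\bar g$.

\emph{Step 3: a limit along a bad sequence.}
Both terms in \eqref{eq:curv} are nonnegative. Suppose their sum tends to zero along $(w_k,e_k)$. Pass to a subsequence such that:
\begin{itemize}
\item $e_k\to e$;
\item $\bar h(w_k+\cdot)-\bar h(w_k)$ converges locally uniformly to a convex Lipschitz function $h_\infty$;
\item the slack $F(w_k)-p'(w_k)$ converges in $[0,\infty]$ for each vertex $p'$ of $\Pi$.
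\end{itemize}
The slack is affine and nonnegative on $\Pi$, and for each $k$ it vanishes at some vertex. So the points of $\Pi$ with bounded slack form a nonempty face $\Gamma$. Let $F_\Gamma(\xi)=\max_{p'\in\Gamma}p'(\xi)$. The limit of $F(w_k+\cdot)-F(w_k)$ is at bounded distance from $F_\Gamma$. By Step 2, so are $h_\infty$ and $H_\infty=\E h_\infty(\cdot+W)$.

Differentiating the Gaussian density shows that the derivatives of $H$ at $w_k$ converge to those of $H_\infty$ at $0$. Let $p=\nabla H_\infty(0)$. Convexity gives $p\le F_\Gamma$, so $p\in\Gamma$. In the limit,
\begin{equation}\label{eq:limit}
\nabla^2H_\infty(0)[b_e,b_e]=0,\qquad c_s+p(b_s)=0\ \text{ whenever }e_s\ne0.
\end{equation}

\emph{Step 4: contradiction.}
The second distributional derivative of $h_\infty$ in direction $b_e$ is a nonnegative measure. By \eqref{eq:limit}, its integral against a positive Gaussian density is zero, so the measure vanishes. Thus $H_\infty(tb_e)=H_\infty(0)+t\,p(b_e)$ for all real $t$. Letting $t\to\pm\infty$ gives $p'(b_e)=p(b_e)$ for every $p'\in\Gamma$. By \eqref{eq:limit}, the affine function $p'\mapsto\sum_se_s(c_s+p'(b_s))$ vanishes on $\Gamma$.

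The affine hull of $\Gamma$ is defined by the set $E$ of constraints $(s,j)$, $j\ge1$, that are tight on all of $\Gamma$. It follows that $\sum_se_sw_{s,0}$ lies in the span of $\{w_{s,j}:(s,j)\in E\}$. The vectors indexed by $E\cup\{(s,0):e_s\ne0\}$ are therefore linearly dependent. All of them lie in the $m$-dimensional kernel of the functional $(p,1)$. By Assumption~\ref{as:gp} there are at most $m$ of them, and then they are independent. This is a contradiction.
\end{proof}

Call $q\in\cP$ \emph{bounded} if $\|q-q(y^\circ)\|_\Omega\le LR$. Call it \emph{accurate} if, in addition, $q-Kh^0$ is within $N^{2/5}$ of a constant on $\OZ$.

\begin{lemma}[Search]\label{lem:search}
Let $q$ be bounded and let $\Omega(x)$ be nonempty. Let $\bar y$ minimize $\varphi$ on $\Omega(x)$, and let $\hat y=\Search(q,x)$.
\begin{enumerate}
\item[(a)] We have $\varphi(\hat y)\le\varphi(\bar y)+CL^{26}/\sqrt N$.
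\item[(b)] Suppose Assumption~\ref{as:gp} holds, $q$ is accurate, and $\varphi(\bar y)\le M-\psi(z)+q(y^\circ)$. Then
\begin{equation}\label{eq:growth}
\varphi(y)-\varphi(\bar y)\ge C^{-1}\min\{\|y-\bar y\|^2/\sqrt N,\ \sqrt N\}\qquad\text{for all }y\in\Omega(x).
\end{equation}
Moreover, $\hat y$ minimizes $\varphi$ on $\OZ(x)$, and $\|\hat y-\bar y\|\le CL^{13}$.
\end{enumerate}
In particular, under Assumption~\ref{as:gp}, $\widehat\sB q=\sB q$ for every accurate $q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:interp}(a), the derivatives of $q$ of orders one, two and three are $\Ot(1)$, at most $L^{26}/\sqrt N$, and $\Ot(1/N)$, respectively.

(a) Apply \eqref{eq:round} to the near-minimizer located by bisection. The points in the convex combination are all examined by \Search. In Taylor's formula the linear terms average to zero, and the remainder is at most $CL^{26}/\sqrt N$.

(b) Shift $q$ so that $|q-Kh^0|\le N^{2/5}$ on $\OZ$. By \eqref{eq:comp}, \eqref{eq:round} and the gradient bounds,
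\begin{equation}\label{eq:comp2}
\min\{\varphi,U(x)\}=\min\{\bar Q,U(x)\}+O(N^{2/5})\qquad\text{on }\Omega(x).
\end{equation}
Since $q(y^\circ)=O(\sqrt N)$, we get $\bar Q(\bar y)\le U(x)-\theta M/2$. Then \eqref{eq:Qcoer} gives $\|\bar y-Ny^*\|=O(M)$. So all points of $Ny^*+\cC(z)$ within $O(\sqrt N)$ of $\bar y$ lie in $\Omega(x)$. At these points $\bar Q\le U(x)-\theta M/4$, and hence $\varphi=\bar Q+O(N^{2/5})$.

Parametrize $Ny^*+\cC(z)$ by $u\in\R_+^{\sS'}$, where now $y(s,1-a_s)=\sqrt N\,u_s$. Let $\bar u$ correspond to $\bar y$. Put $\phi(u)=\varphi(y)/\sqrt N$ and
\[
\bar\phi(u)=\frac{\bar Q(y)}{\sqrt N}=\sum_sc_su_s+H\Big(\frac{\Phi z}{\sqrt N}+\sum_su_sb_s\Big).
\]
The function $\bar\phi$ is convex. Its third derivatives are bounded by a constant, because $H$ is a Gaussian smoothing of a Lipschitz function. On $\{u\ge0:\|u-\bar u\|\le2\}$, the difference $\phi-\bar\phi$ is $O(N^{-1/10})$ and has third derivatives $\Ot(1)$. Forward differences with step $N^{-1/30}$ show that its gradient and Hessian are $o(1)$ on $\{u\ge0:\|u-\bar u\|\le1\}$, uniformly in $x$ and $q$.

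Let $\|e\|=1$ and $\bar u+te\ge0$ with $t>0$. Since $\bar u$ is a local minimizer of $\phi$ on the orthant, each $\partial_s\phi(\bar u)$ is nonnegative, and it vanishes when $\bar u_s>0$. So $\nabla\phi(\bar u)e=\sum_s|e_s||\partial_s\phi(\bar u)|$. For $t\le1$, Taylor's formula and Lemma~\ref{lem:curv} give
\[
\phi(\bar u+te)-\phi(\bar u)\ge\frac{t^2}2\Big(\sum_s|e_s||\partial_s\bar\phi(\bar u)|+\nabla^2\bar\phi(\bar u)[e,e]-Ct-o(1)\Big)\ge\frac{t^2}2\big(\kappa-Ct-o(1)\big).
\]
This is at least $\kappa t^2/4$ for $t\le t_0$, where $t_0>0$ is a small constant. For $t>t_0$, convexity gives $\bar\phi(\bar u+te)-\bar\phi(\bar u)\ge\kappa t_0^2/4-o(1)$. If the corresponding $y$ lies in $\Omega(x)$, then \eqref{eq:comp2} gives $\varphi(y)\ge\varphi(\bar y)+\kappa t_0^2\sqrt N/8$. This proves \eqref{eq:growth}.

By (a) and \eqref{eq:growth}, every minimizer of $\varphi$ on $\OZ(x)$ is within $CL^{13}$ of $\bar y$. By \eqref{eq:growth}, the point $\tilde y$ is within $O(1)$ of $\bar y$. As $D^2=L^{14}$, \Search{} examines all these minimizers, which proves (b).

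For the last claim, note that if the hypothesis on $\varphi(\bar y)$ fails, or if $\Omega(x)$ is empty, then both $\widehat\sB q(x)$ and $\sB q(x)$ equal the reset term.
\end{proof}

\subsection{Planning and the proof of Theorem~\ref{thm:main}}\label{app:final}

Write $\varepsilon_n$ for any bound of the form $\Ot(\sqrt{N/n})+\negl$. Since $n\ge N$, it is $\Ot(1)$.

\begin{lemma}[Planning]\label{lem:plan}
With probability $1-\negl$, the polynomial $q_J$ is accurate and
\[
\spn(q_J-Kh_*)\le\varepsilon_n+\Ot(N^{-1/2})\qquad\text{on }\OZ.
\]
Under Assumption~\ref{as:gp}, the term $\Ot(N^{-1/2})$ can be omitted.
\end{lemma}

\begin{proof}
We show by induction that $\spn(h_j-h_*)\le4M$. Initially $\spn(h_0-h_*)=\spn(h_*+\psi)\le2M$.

Suppose the bound holds at $j$, and condition on the earlier samples. Then $\spn(h_j+\psi)\le6M$. At each node, Hoeffding's inequality bounds the sampling error of $h_j+\psi$ by $LM/\sqrt n$, except with probability $\negl$. The sample mean of $\psi(X')$ depends on $nN$ independent arm transitions, each of which changes it by $O(1/n)$. McDiarmid's inequality bounds its error by $L\sqrt{N/n}$, again except with probability $\negl$. A union bound covers the $\Ot(1)$ nodes and iterations.

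Up to an additive constant, $h_j=O(N)$ everywhere and $Kh_j=O(R)$ on $\OZ$. By Lemma~\ref{lem:interp}, $q_j$ is bounded and $\spn(q_j-Kh_j)\le\varepsilon_n$ on $\OZ$. Lemma~\ref{lem:search}(a) then gives
\begin{equation}\label{eq:step}
\spn(h_{j+1}-\sT h_j)\le\varepsilon_n+\Ot(N^{-1/2})=\Ot(1).
\end{equation}
As $\sT$ is nonexpansive, $\spn(h_{j+1}-h_*)\le2M+(j+1)\Ot(1)\le4M$. This completes the induction.

Suppose the left side of \eqref{eq:step} is at most $\varepsilon$ for all $j\ge j_0$. Lemma~\ref{lem:contr}, applied with $h=h_*$, gives
\[
\spn(h_{j+L}-h_*)\le\Big(1-\frac1{4L^2}\Big)\spn(h_j-h_*)+L\varepsilon\qquad(j\ge j_0).
\]
Iterating $L^4$ times yields
\begin{equation}\label{eq:conv}
\spn(h_j-h_*)\le4Me^{-L^2/4}+4L^3\varepsilon\qquad(j\ge j_0+L^5).
\end{equation}
Taking $j_0=0$ proves the general bound. With Lemma~\ref{lem:cert}, it also shows that $\spn(q_j-Kh^0)=\Ot(N^{1/3})$ on $\OZ$ for all $j\ge L^5$. So these $q_j$ are accurate.

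Under Assumption~\ref{as:gp}, Lemma~\ref{lem:search} gives $h_{j+1}=\sB q_j$ for $j\ge L^5$. The left side of \eqref{eq:step} is then at most $\varepsilon_n$. Apply \eqref{eq:conv} with $j_0=L^5$ and $j=J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The costs were bounded in Appendix~\ref{app:cost}. Work on the event of Lemma~\ref{lem:plan}, and write $q=q_J$. We bound the right side of \eqref{eq:gap}.

\emph{Step 1: recovery is rare.}
Call $x$ \emph{safe} if $f^0(x)\le(1-\theta/2)M$. Both $q$ and $Kh_*$ equal $Kh^0+\Ot(N^{1/3})$ on $\OZ$, up to constants. So any action attaining $\widehat\sB q(x)$ or $\sT h_*(x)$ has $A^0\le\Ot(N^{1/3})$. At a safe state the reset has $A^0\ge\theta M/2-O(\sqrt N)$. Hence at a safe state both minima are attained by ordinary actions only, and the policy applies $\hat y$.

Whenever the policy applies $\hat y$, at a safe state or not, \eqref{eq:drift} gives $Kf^0(\hat y)\le(1-\theta)M+O(\sqrt N)$. Since $f^0$ is Lipschitz, \eqref{eq:hoef} shows that the next state is safe except with probability $\negl$. Recovery ends at a safe state, because there $f^0\le CL\sqrt N$.

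Call a step \emph{normal} if it applies $\hat y$ at a safe state. After time $0$, the policy can apply $\hat y$ at an unsafe state, or start recovery, only just after an application of $\hat y$ has led to an unsafe state. By Lemma~\ref{lem:rec}, the expected number of steps before time $T$ that are not normal is at most $O(N)(1+T\cdot\negl)$. As $A_*\le CN$, they contribute $\negl$ to \eqref{eq:gap}. It remains to bound $A_*(\hat y)/N$ at a safe state $x$.

\emph{Step 2: the general bound.}
Let $y_*\in\OZ(x)$ attain $\sT h_*(x)$. Then
\begin{equation}\label{eq:Astar}
A_*(\hat y)=[c\cdot\hat y+Kh_*(\hat y)]-[c\cdot y_*+Kh_*(y_*)].
\end{equation}
By Lemmas~\ref{lem:search}(a) and~\ref{lem:plan}, this is at most $\varepsilon_n+\Ot(N^{-1/2})$. Dividing by $N$ proves \eqref{eq:main-a}.

\emph{Step 3: the bound in general position.}
By Lemmas~\ref{lem:plan} and~\ref{lem:interp}, the polynomial $q-\cI Kh_*$ is within $\varepsilon_n$ of a constant on $\Omega$. So it is $\gamma$-Lipschitz with $\gamma=\Ot(n^{-1/2})+\negl$, and in particular $\gamma\le\Ot(N^{-1/2})$. Put $\Delta=\|\hat y-y_*\|$. From \eqref{eq:Astar} and Lemma~\ref{lem:interp}(c),
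\begin{equation}\label{eq:last}
A_*(\hat y)+[\varphi(y_*)-\varphi(\hat y)]\le\gamma\Delta+\negl .
\end{equation}
The hypotheses of Lemma~\ref{lem:search}(b) hold, because $\hat y$ attains $\widehat\sB q(x)$. So the bracket is nonnegative, and so is $A_*(\hat y)$. With Lemma~\ref{lem:search}(a), we obtain
\[
\varphi(y_*)-\varphi(\bar y)\le\gamma\Delta+\Ot(N^{-1/2}).
\]
The right side is $\Ot(1)$ because $\Delta=O(R)$. Hence \eqref{eq:growth} gives $\|y_*-\bar y\|^2\le\Ot(\Delta+1)$. Since $\|\hat y-\bar y\|=\Ot(1)$, it follows that $\Delta^2\le\Ot(\Delta+1)$, and so $\Delta=\Ot(1)$. Now \eqref{eq:last} gives $A_*(\hat y)\le\Ot(n^{-1/2})+\negl$. Dividing by $N$ proves \eqref{eq:main-b}.
\end{proof}

\end{document}
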